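\documentclass{ifacconf}
\usepackage{natbib}
\usepackage{amssymb,amsmath}

\newcommand{\eps}{\varepsilon}
\newcommand{\rep}[1]{\langle #1\rangle}
\newcommand{\PSpace}{\textsc{PSpace}}
\DeclareMathOperator{\supCN}{supCN}
\DeclareMathOperator{\Out}{Out}

\begin{document}
\begin{frontmatter}

\title{Exact Abstractions for Hierarchical Control with Normal Supervisors: Decidability and Its Limits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Hierarchical supervisory control under partial observation replaces a plant by a high-level model. We call the model \emph{exact} if, in composition with any finite-state components and for any regular specification, it yields the same supremal controllable and normal sublanguage as the plant, up to local events. The model may be any finite automaton, with local sensors and actuators of its own. Exactness is the coarsest compositional equivalence preserving this nonblocking synthesis. We show that it is decidable if neither automaton has a \emph{mixed cycle}, i.e., an uncontrollable cycle with an observable local event and a high-level event, but with no observable high-level event. This covers all plants in the synthesis of supremal normal sublanguages, where the standard sufficient condition, modified observation consistency, is undecidable. Under the same assumption, supervisors can be transferred between the levels in every context if and only if one operator, independent of the context and of the specification, transfers them all. With mixed cycles, exactness is undecidable. For the natural projection of a nonblocking plant, it is decidable with no assumption on cycles.
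\end{abstract}

\end{frontmatter}

\section{Introduction}
In the hierarchical control of \cite{ZhongW90}, a manager controls a simplified model of a discrete-event system, and an operator carries out the manager's commands on the real plant. The basic question is which models are adequate for this purpose. For natural projections and complete observation, the observer property of \cite{WongW96} and the local control consistency of \cite{SchmidtB11} guarantee nonblockingness and optimality. Other kinds of models come with their own conditions, e.g., the state aggregations of \cite{HubbardC02} and the flexible marking of \cite{CunhaC07}.

For partial observation, \cite{Boutin11} introduced observation consistency. \cite{KM20,KM23} strengthened it to \emph{modified observation consistency} (MOC), which, together with a nonconflict assumption, preserves supremal normal sublanguages. This condition has three limitations. It concerns projections only. It is not preserved by parallel composition, as the errata to \cite{KM20} point out. Finally, \cite{Miao26} proved it undecidable, although it is decidable if every cycle of the plant contains an observable high-level event.

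Compositional synthesis asks for abstractions that are valid whatever the rest of the system is. \cite{Flordal07}, \cite{Su10}, and \cite{Mohajerani14} give sound abstraction rules of this kind. For the \emph{verification} of nonblockingness, the coarsest compositional equivalence is the conflict equivalence of \cite{Malik06}, a variant of fair testing. It is decidable, see \cite{RensinkV07} and \cite{WareM11}. For \emph{synthesis} under partial observation, we know of no complete test that compares plants with different local sensors and actuators.

In this paper, we give such a test. We write $G\sqsubseteq H$ if, in every finite-state context and for every regular specification, a nonblocking normal supervisor can achieve with $H$ all that it can achieve with $G$. An abstraction is exact if this relation holds in both directions.

Our main result is that $G\sqsubseteq H$ is decidable if $G$ has no mixed cycle (Theorem~\ref{main}). Moreover, the relation then holds if and only if a single operator converts the supervisors of $G$ to supervisors of $H$. In this sense, the manager--operator architecture is complete. The assumption holds for all plants if only normality is considered, as in \cite{KM20}. It also holds for plants without uncontrollable cycles and for the class of \cite{Miao26}. The procedure is elementary but far from efficient.

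Both the contexts and the assumption matter. If we quantify over specifications only, the relation is undecidable even without mixed cycles (Proposition~\ref{speconly}). If mixed cycles are allowed, exactness is undecidable as well (Theorem~\ref{undec}).

For the natural projection of a nonblocking plant, we need no assumption on cycles. We give two conditions that are necessary and sufficient for the projection to lose no behavior, and we show that its exactness is decidable (Theorem~\ref{proj} and Corollary~\ref{projcor}). Finally, exactness is compositional, even if shared events are unobservable (Theorem~\ref{modular}).

Three ideas are borrowed. Our tests are the nonconflicting completions from the theory of conflicts and fair testing. Our reporter plays a role similar to the dummy adversary of \cite{Canetti01}. Bounding a delay by a finite set of types is familiar from the games of \cite{Holtmann12}.

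Proofs omitted from the text are given in the appendix.

\section{Preliminaries and Definitions}
We use the standard notions of supervisory control as in \cite{CL08}. A \emph{plant} $F$ is a deterministic finite automaton (DFA) with a partial transition function, generated language $L(F)$, and marked language $L_m(F)$. It may be blocking. Every event has the same controllability and observability status in all plants. The projection $P$ erases the unobservable events of any alphabet.

A language $K\subseteq L_m(F)$ is \emph{controllable} if $\overline K e\cap L(F)\subseteq\overline K$ for every uncontrollable event $e$. It is \emph{normal} if $\overline K=P^{-1}P(\overline K)\cap L(F)$, see \cite{LinW88}. A normal language never disables an unobservable event, and hence we regard all unobservable events as uncontrollable. The supremal controllable and normal sublanguage of $L_m(F)$ is denoted by $\supCN(F)$. It is regular and computable, see \cite{ChoM89}. If all observable events are controllable, it is the supremal normal sublanguage.

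We identify a nonblocking normal supervisor with the observations it allows. Thus, a \emph{supervisor} for $F$ is a prefix-closed, possibly empty, set $Y\subseteq P(L(F))$ such that
\begin{description}
\item[(S1)] if $y\in Y$, $e$ is uncontrollable, and $ye\in P(L(F))$, then $ye\in Y$;
\item[(S2)] every $s\in L(F)$ with $P(s)\in Y$ has an extension $su\in L_m(F)$ with $P(su)\in Y$.
\end{description}
The controllable and normal languages are exactly the languages $L_m(F)\cap P^{-1}(Y)$ for supervisors $Y$. The largest supervisor, denoted by $Y(F)$, gives $\supCN(F)$.

An \emph{estimate} is a set $\sigma$ of states closed under unobservable events. Let $\sigma\cdot y$ be the set of states reached from $\sigma$ by strings with observation $y$. Consider families $\mathcal F$ of nonempty estimates such that, for every $\sigma\in\mathcal F$,
\begin{description}
\item[(W1)] if $e$ is uncontrollable and observable and $\sigma\cdot e\ne\emptyset$, then $\sigma\cdot e\in\mathcal F$;
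\item[(W2)] from every state of $\sigma$, some string $u$ leads to a marked state with $\sigma\cdot y\in\mathcal F$ for all prefixes $y$ of $P(u)$.
\end{description}
These families are closed under union, and we call the members of the largest one \emph{winning}. Let $\sigma_0$ be the initial estimate. For a supervisor $Y$, the sets $\sigma_0\cdot y$ with $y\in Y$ form such a family. Conversely, the observations along which the estimates stay in such a family form a supervisor. Hence $y\in Y(F)$ if and only if $\sigma_0\cdot y'$ is winning for every prefix $y'$ of $y$.

\section{Hierarchical Control in a Context}
Let $G$ and $H$ be plants whose alphabets contain a high-level alphabet $\Sigma_{hi}$. Their other events are \emph{local}, and $Q$ is the projection to $\Sigma_{hi}$. We write
\begin{itemize}
\item $A$ for the observable local events of $G$,
\item $B$ for the unobservable high-level events, and
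\item $C$ for the observable high-level events.
\end{itemize}

A \emph{context} is a plant $E$ whose alphabet contains $\Sigma_{hi}$ and no local event of $G$ or $H$. Its events outside $\Sigma_{hi}$ are \emph{private}, and $Q_E$ is the projection to its alphabet. A regular specification $K$ over this alphabet is absorbed into $E$ by composing $E$ with a complete DFA marking $K$. The optimal behavior of $G$ in $E$ is
\[
  \Out(G,E)=Q_E\bigl(\supCN(G\|E)\bigr)\,.
\]

\begin{defn}
We write $G\sqsubseteq H$ if $\Out(G,E)\subseteq\Out(H,E)$ for every context $E$. If also $H\sqsubseteq G$, we write $G\equiv H$ and call $H$ an \emph{exact abstraction} of $G$.
\end{defn}

For a low-level plant $G$ and a model $H$, the relation $H\sqsubseteq G$ says that high-level solutions can be implemented. The relation $G\sqsubseteq H$ says that they are optimal.

\begin{prob}
Given $G$, $H$, and $\Sigma_{hi}$, decide whether $G\sqsubseteq H$. If so, find a way to convert supervisors of $G$ to supervisors of $H$ that does not depend on the context. \hfill$\diamond$
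\end{prob}

The classical model is the DFA $G_{hi}$ over $\Sigma_{hi}$ that generates $Q(L(G))$ and marks $Q(L_m(G))$. A prefix-closed language $L$ is MOC if, whenever $s\in L$ and $t\in Q(L)$ satisfy $P(Q(s))=P(t)$, some $s'\in L$ satisfies $P(s')=P(s)$ and $Q(s')=t$. A context can detect differences that MOC ignores.

\begin{exmp}\label{ex}
We adapt the example from the errata to \cite{KM20}. Let $G$ generate and mark $\{\eps,o,h,ho,hox\}$, where $h$ is unobservable, $o$ and $x$ are controllable, and $\Sigma_{hi}=\{h,x\}$. This language is MOC. Let $E$ have a private controllable event $\sharp$, generate all strings, and mark $K=\{\eps,h,\sharp,h\sharp,h\sharp x\}$. The supervisor $\overline{\{o\sharp x\}}$ shows that $\Out(G,E)=K$. On the high level, $\sharp$ looks like $\sharp h\notin K$, and hence $\Out(G_{hi},E)=\{\eps,h\}$. The sensor $o$ does not tell whether $h$ has occurred, but it tells that $h$ will not occur later. \hfill$\diamond$
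\end{exmp}

Without private events, the comparison cannot be decided.

\begin{prop}\label{speconly}
It is undecidable whether $\Out(G,E)\subseteq\Out(G_{hi},E)$ for all complete DFAs $E$ over $\Sigma_{hi}$, i.e., for all regular specifications. This holds even if all observable events are controllable.
\end{prop}

With private events, the only obstacle is the following.

\begin{defn}
A \emph{mixed cycle} of $G$ is a closed path, not necessarily simple, that consists of uncontrollable events outside $C$ and contains an event of $A$ and an event of $B$.
\end{defn}

Mixed cycles are found by inspecting strongly connected components. There are none if all observable events are controllable, if all observable events are high level, or if all high-level events are observable.

\section{Transfer of Supervisors}\label{transfer}
In this section, $G$ has no mixed cycle. We describe a protocol in which a controller of $G$ reports its local observations. An operator is then a controller of $H$ that imitates this protocol.

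\subsection{Reports}
For $g\in A^*$ and $t\in B^*$, let $\Delta(g,t)$ be the set of pairs $(x,x')$ of states of $G$ such that a string $s$ with $P(s)=g$ and $Q(s)=t$ leads from $x$ to $x'$. Let $g\approx g'$ if $\Delta(g,t)=\Delta(g',t)$ for all $t\in B^*$. This is a congruence, because
\[
  \Delta(gh,t)=\bigcup_{t=t_1t_2}\Delta(g,t_1)\Delta(h,t_2)\,.
\]
Let $M$ be the set of classes $[g]$ of those strings $g\in A^*$ in which at most the first event is controllable.

\begin{lem}\label{finiteM}
If $G$ has no mixed cycle, then $M$ is finite and computable.
\end{lem}

We introduce an uncontrollable observable event $\tau$, which stands for the private events of this status. We also introduce controllable events $\rep{\rho,r}$, called \emph{reports}. Here $\rho$ is a nonempty list of elements of $M$, and the \emph{request} $r$ is a controllable event of $G$ or $\eps$. We write $\rep\rho$ for $\rep{\rho,\eps}$. Let $V$ consist of $\Sigma_{hi}$, $\tau$, and all reports, and let $V(s)$ be the projection of a string $s$ to $V$.

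A report cannot preempt uncontrollable events, so it may be late. The \emph{lag} of a string is the number of events of $C\cup\{\tau\}$ after its last report, or in the whole string if there is no report. We consider only strings in which a report that follows a prefix of lag $j$ has a list of length $j+1$. A string is \emph{prompt} if all its prefixes have lag at most one. The prompt strings over $V$ form a regular language over a finite alphabet.

The \emph{reporter} $\hat G$ is an infinite automaton with states $(x,r,\rho)$, where $x$ is a state of $G$, $r$ is a request, and $\rho$ is a list. It starts in $(x_0,\eps,([\eps]))$, where $x_0$ is the initial state of $G$, and a state is marked if $x$ is marked. An event is \emph{permitted} if it is uncontrollable or equal to $r$. Events of $G$ must be defined at $x$ and update $x$ as in $G$. In addition,
\begin{itemize}
\item an unobservable event leaves $r$ and $\rho$ unchanged;
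\item a permitted $a\in A$ multiplies the last entry of $\rho$ by $[a]$ and resets $r$ to $\eps$;
\item a permitted $e\in C\cup\{\tau\}$ appends the entry $[\eps]$ to $\rho$ and resets $r$ to $\eps$;
\item a report $\rep{\rho,r'}$, with $\rho$ the stored list and $r'$ arbitrary, leads to $(x,r',([\eps]))$.
\end{itemize}
There are no other transitions. The entries stay in $M$, since $r\ne\eps$ implies $\rho=([\eps])$.

For a set $Z$ of states of $\hat G$ and a string $w$ over $V$, let $Z\cdot w$ be the set of states reached from $Z$ by strings $s$ with $V(s)=w$. We say that $w$ is \emph{accepted} from $Z$ if $Z\cdot w$ contains a marked state. If $Z$ consists of the initial state, we write $Z(w)$ for $Z\cdot w$. A set is \emph{synchronized} if all its lists have length one. There are finitely many synchronized sets, and $Z(w)$ is synchronized if $w$ has lag zero.

\subsection{Tests}
A \emph{test} is a set $X$ of prompt strings over $V$. A synchronized set $Z$ \emph{passes} $X$ if, for every $u\in\overline X\cup\{\eps\}$ and every $z\in Z\cdot u$, there is $v$ accepted from $\{z\}$ with $uv\in X$. The empty set passes every test, including the empty one.

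\begin{lem}\label{tests}
Given a synchronized set $Z$ and a regular set $N$ of prompt strings, it is decidable whether $Z$ passes a test disjoint from $N$. If it does, we can compute a regular such test $X(Z,N)$ that contains every string that is accepted from $Z$ and belongs to some such test.
\end{lem}
\begin{pf}
For $Z=\emptyset$, take the empty test. Otherwise, let $F$ be the following finite plant. It chooses a state of $Z$ by a fresh event, follows $\hat G$ on prompt strings, and marks $s$ if $\hat G$ does and $V(s)\notin N$. In this proof only, the events of $V$ are controllable and observable, and all other events are unobservable.

If $Z$ passes a test $X$ disjoint from $N$, then $\{u\in\overline X\mid Z\cdot u\ne\emptyset\}$ is a nonempty supervisor for $F$, and hence a subset of $Y(F)$. Conversely, if $Y(F)\ne\emptyset$, then $Z$ passes $Y(F)\setminus N$ by (S2). We take $X(Z,N)=Y(F)\setminus N$.
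\hfill$\qed$\end{pf}

Let $U$ be the set of strings $w$ over $V$ such that, for every prefix $u$ of $w$ and every report $\rep\rho$ of the right length, the set $Z(u\rep\rho)$ passes some test. Outside $U$, blocking of the reporter cannot be avoided. The set $U$ is prefix-closed, and
\begin{equation}\label{emptyU}
  w\in U\text{ and }Z(w\rep\rho)=\emptyset\ \text{ imply }\ w\rep\rho\in U\,.
\end{equation}

\subsection{Operators}
Let $H^+$ be $H$ with self-loops under $\tau$ and under all reports. A \emph{run} is a string generated by $H^+$. A run $s$ is \emph{relevant} if $V(s)\in U$.

\begin{defn}\label{operator}
An \emph{operator} from $G$ to $H$ is a prefix-closed set $I$ of strings of observable events of $H^+$ such that every relevant run $s$ with $P(s)\in I$ satisfies (O1)--(O3), and (O4) holds.
\begin{description}
\item[(O1)] If $e$ is uncontrollable and $se$ is a relevant run, then $P(se)\in I$.
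\item[(O2)] There is a run $su\rep\rho$ with observation in $I$, where $u$ consists of local events of $H$.
\item[(O3)] If $s$ has lag zero and $Z(V(s))$ passes a test $X$, then there is a marked run $su$ with $P(su)\in I$ and $V(u)\in X$.
\item[(O4)] If $Z(\eps)$ passes a test $X$ and $w\in X\cap U$ is accepted from $Z(\eps)$, then there is a marked run $s$ with $P(s)\in I$ and $V(s)=w$.
\end{description}
\end{defn}

In words, the operator respects uncontrollable events, can always catch up with its reports, passes the tests that $G$ passes, and reproduces the useful behavior of $G$. The definition mentions no context.

\begin{thm}\label{sound}
If there is an operator from $G$ to $H$, then $G\sqsubseteq H$.
\end{thm}
\begin{pf}
Let $I$ be an operator and $E$ a context. All estimates below are estimates of $G\|E$. We may assume that $\sigma_0$ is winning, since otherwise $\Out(G,E)=\emptyset$.

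For $g\in A^*$, the set $\sigma\cdot g$ depends only on $\sigma$ and $[g]$, because $G$ and $E$ interact only through $B$ while $g$ is observed. For $\rho=([g_0],\dots,[g_j])$ and $v=e_1\cdots e_j$, we may therefore put
\[
  \sigma\cdot(\rho,v)=\sigma\cdot g_0e_1g_1\cdots e_jg_j\,.
\]

The \emph{manager} $T$ combines $E$ with the largest supervisor for $G\|E$, which learns about $A$ only from reports. Its states are triples $(p,\sigma,v)$, where $p$ is a state of $E$, $\sigma$ is an estimate, and $v$ records the observable events of $E$ since the last report. It starts in $(p_0,\sigma_0,\eps)$, where $p_0$ is the initial state of $E$, and a state is marked if $p$ is marked. A transition may \emph{execute} an event of $E$, which must be defined at $p$ and updates $p$, and it may \emph{show} an event of $V$. With $\sigma'=\sigma\cdot(\rho,v)$, the transitions are as follows.
\begin{description}
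\item[(T1)] Execute an unobservable event, and show it if it is in $B$.
\item[(T2)] Execute $e\in C$ and show $e$, or execute a private uncontrollable observable $e$ and show $\tau$. Append $e$ to $v$.
\item[(T3)] If $\sigma'$ and $\sigma'\cdot r$ are winning, show $\rep{\rho,r}$ and replace $(\sigma,v)$ by $(\sigma',\eps)$.
\item[(T4)] If $e$ is private and controllable and $\sigma'\cdot e$ is winning, execute $e$, show $\rep\rho$, and replace $(\sigma,v)$ by $(\sigma'\cdot e,\eps)$.
\end{description}

\emph{Claim 1. If $T$ reaches $(p,\sigma,v)$ showing $w$, and $(x,r,\rho)\in Z(w)$, then $\sigma'=\sigma\cdot(\rho,v)$ contains $(x,p)$, and both $\sigma'$ and $\sigma'\cdot r$ are winning.}

We synchronize the two paths on $V$ and use induction. Unobservable events and (T3) leave $\sigma'$ unchanged, and (T3) checks the new request. Every other step performs an observable event $e$ of $G\|E$, resets $r$, and changes $\sigma'$ to $\sigma'\cdot e$, which contains the new state. This set is winning by (W1) if $e$ is uncontrollable, by the induction hypothesis if $e=r$, and by (T4) otherwise.

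\emph{Claim 2. In the situation of Claim~1, let $s$ lead $G\|E$ from $(x,p)$ to a marked state, and let all estimates from $\sigma'$ along $s$ be winning. Then there is a string $w'$, formed by a report followed by a prompt string, that is accepted from $\{(x,r,\rho)\}$ and is shown by a path of $T$ from $(p,\sigma,v)$ that executes $Q_E(s)$.}

Start with a report and follow $s$. Insert a report after every event shown as an element of $C\cup\{\tau\}$. Insert a report with request $e$ just before every controllable event $e$ of $G$. Use (T4) for private controllable events. All reports carry the list stored by $\hat G$, and all other requests are $\eps$. As in Claim~1, $\sigma\cdot(\rho,v)$ is always the current estimate along $s$, so the conditions of (T3) and (T4) hold.

For a state $\xi$ of $T$, let $X_\xi$ be the set of prompt strings shown on paths from $\xi$ to marked states.

\emph{Claim 3. If $T$ reaches $\xi$ showing $w$, then $w\in U$. If $w$ has lag zero, then $Z(w)$ passes $X_\xi$.}

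For the second part, let $u\in\overline{X_\xi}\cup\{\eps\}$ and $z\in Z(wu)$. Then $T$ can show $u$ from $\xi$. Claim~1, (W2), and Claim~2 give $w'$ accepted from $\{z\}$ with $uw'\in X_\xi$. For the first part, let $u$ be a prefix of $w$. If $Z(u\rep\rho)$ is empty, it passes every test. Otherwise, a state of $Z(u)$ stores $\rho$, and $T$ can show $u\rep\rho$ by Claim~1 and (T3). Then $Z(u\rep\rho)$ passes a test by the second part.

We now define the supervisor for $H\|E$. A \emph{joint path} is a run of $H^+$ synchronized on $V$ with a path of $T$. Its \emph{execution} is the string of $H\|E$ formed by the events of $H$ and the events executed by $T$. By Claim~3, its run is relevant. The joint path is \emph{admissible} if the observation of its run is in $I$. Let $Y$ be the set of observations of the executions of admissible joint paths. This set is prefix-closed.

Every $s\in L(H\|E)$ with $P(s)\in Y$ is itself the execution of an admissible joint path. Indeed, take an admissible joint path whose execution has the observation $P(s)$. Delete its unobservable events, and insert those of $s$ between the same observable events as in $s$. This changes neither the components $\sigma$ and $v$ nor the observation of the run.

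To show (S1), let $se\in L(H\|E)$ with $P(s)\in Y$ and $e$ uncontrollable. An admissible joint path executing $s$ extends to a joint path executing $se$, which is admissible by (O1).

To show (S2), take an admissible joint path executing $s$ and showing $w$, and extend its run by $u\rep\rho$ according to (O2). If $Z(w\rep\rho)$ were empty, the new run would be relevant by~\eqref{emptyU}, and (O3) would fail for the empty test. Hence a state of $Z(w)$ stores $\rho$, and by Claim~1, $T$ can follow with (T3) to a state $\xi$. By Claim~3 and (O3), the run extends to a marked run with observation in $I$, and the extension shows a string of $X_\xi$. The manager follows it to a marked state. The execution of this admissible joint path is a marked extension of $s$.

Finally, let $s\in\supCN(G\|E)$, and let $\xi_0$ be the initial state of $T$. Claim~2 gives a path of $T$ that executes $Q_E(s)$ and shows a string $w\in X_{\xi_0}$ accepted from $Z(\eps)$. By Claim~3 and (O4), some marked run with observation in $I$ projects to $w$. Together they form an admissible joint path. Its execution $s'$ belongs to $\supCN(H\|E)$ and satisfies $Q_E(s')=Q_E(s)$.
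\hfill$\qed$\end{pf}

\section{Verification of Exactness}
In this section, we prove the converse of Theorem~\ref{sound} and show that one context suffices to check it.

\begin{thm}\label{main}
Let $G$ be a plant without mixed cycles, and let $H$ be any plant. We can compute a context $E^\star$ such that the following are equivalent:
\begin{enumerate}
\item $G\sqsubseteq H$;
\item $\Out(G,E^\star)\subseteq\Out(H,E^\star)$;
\item there is an operator from $G$ to $H$.
\end{enumerate}
In particular, $G\sqsubseteq H$ is decidable. If it holds, a finite description of an operator is computable.
\end{thm}

We first divide the observations of $H^+$ into finitely many types. For $w$ of lag $j$ and $\rho\in M^j$, let
\begin{align*}
  Z(w,\rho)&=\{(x,r,m)\mid (x,r,\rho m)\in Z(w)\}\,,\\
  \mathcal Z(w)&=\{Z(w,\rho')\mid\rho'\in M^j\}\,,
\end{align*}
where $\rho m$ is the list $\rho$ extended by the entry $m$. For an observation $y$ of lag $j$ and $\rho\in M^j$, let $k(y,\rho)$ be the set of triples
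\[
  \bigl(q,\ Z(V(s),\rho),\ \mathcal Z(V(s))\bigr)\,,
\]
where $s$ ranges over the relevant runs with $P(s)=y$, and $q$ is the state of $H$ reached by $s$. The \emph{type} $\theta(y)$ consists of the family $\{k(y,\rho)\mid\rho\in M^j\}$ and of a bit telling whether $j=0$. If $j=0$, the family has one member. Let $\Theta$ be the finite set of all objects of this format, whether or not they occur.

\begin{lem}\label{types}
Let $\theta(y)=\theta(y')$.
\begin{description}
\item[(a)] The relevant runs $s$ with observation $y$ reach the same states $q$ of $H$ as those with observation $y'$. If the lag is zero, they also give the same pairs $(q,Z(V(s)))$.
\item[(b)] If $v$ contains no report, then $\theta(yv)=\theta(y'v)$. For every $\rho$, there is $\rho'$ with $\theta(y\rep\rho)=\theta(y'\rep{\rho'})$.
\item[(c)] For every $n$, we can construct a finite automaton that can be started in any element of $\Theta$ of lag zero and, when started in $\theta(y)$, computes $\theta(yv)$ for all $v$ whose prefixes have lag at most $n$.
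\end{description}
\end{lem}

\noindent\textbf{Proof of Theorem~\ref{main}.}
The implication (1)$\Rightarrow$(2) is trivial, and (3)$\Rightarrow$(1) is Theorem~\ref{sound}. If $U=\emptyset$, the empty set is an operator and any context serves as $E^\star$. We thus assume that $\eps\in U$, construct $E^\star$, and prove (2)$\Rightarrow$(3).

The construction is diagonal. For every set $W$ of types, $E^\star$ contains tests that refute $W$ if $W$ violates (O3). The tests start unobservably, so the set of types used by a supervisor for $H\|E^\star$ cannot be refuted.

\emph{The context.}
Let $W\subseteq\Theta$, let $\theta\in\Theta$ have lag zero, and let $q$ be a state of $H$. Consider the prompt strings $u$ that lead $H^+$ from $q$ to a marked state and for which all types computed from $\theta$ along $P(u)$ lie in $W$. Let $N(W,\theta,q)$ be the set of their projections $V(u)$. It is regular and computable by Lemma~\ref{types}(c). Let $\mathcal N$ be the finite family consisting of these languages and of $\emptyset$. Whenever $X(Z,N)$ of Lemma~\ref{tests} exists, let $D(Z,N)$ be a DFA that marks $X(Z,N)$ and generates $\overline{X(Z,N)}\cup\{\eps\}$.

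Put $n=|\Theta|+2$. The private events of $E^\star$ are $\tau$, the reports with at most $n+1$ entries, and unobservable events $\alpha$ and $\alpha_N$ for $N\in\mathcal N$. The context starts in its \emph{main part}, which has no marked state and generates the strings $w\in U$ whose prefixes have lag at most $n$. Its state after $w$ is $(Z(w),j)$, where $j$ is the lag of $w$. This part is finite, and it is computable by Lemma~\ref{tests}. There are two ways to leave a state $(Z,j)$.
\begin{itemize}
\item The event $\alpha$ leads to an unmarked state that enables only the reports $\rep\rho$ with $j+1$ entries. Each of them leads to the initial state of $D(Z\cdot\rep\rho,\emptyset)$, which exists by the definition of $U$.
\item If $j=0$ and $X(Z,N)$ exists, then $\alpha_N$ leads to the initial state of $D(Z,N)$.
\end{itemize}

\emph{The plant $G$ in this context.}
The composition $\hat G\|E^\star$ is nonblocking. Indeed, it can leave the main part by $\alpha$ and the report of the stored list. If the context has entered $D(Z,N)$ and read $u$ there, then $\hat G$ is in a state of $Z\cdot u$, and $Z$ passes $X(Z,N)$.

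The memory $(r,\rho)$ of $\hat G$ is a function of the observation, and it disables only controllable events. Hence the observations of $\hat G\|E^\star$ form a supervisor for $G\|E^\star$. If $Z(\eps)$ passes some test, it follows that
\begin{equation}\label{cover}
  \alpha_\emptyset w\in\Out(G,E^\star)
\end{equation}
for every $w\in X(Z(\eps),\emptyset)$ accepted from $Z(\eps)$.

\emph{The operator.}
Assume (2), let $Y=Y(H\|E^\star)$, and let
\[
  W_i=\{\theta(y)\mid y\in Y\text{ has lag at most }i\}\,.
\]
Since $W_1\subseteq\dots\subseteq W_n\subseteq\Theta$, there is $j$ with $1\le j<n$ and $W_j=W_{j+1}$. Denote this set by $W$, and let $I$ consist of the observations all of whose prefixes have types in $W$. The lags in $I$ need not be bounded. The set $W$ describes $I$, and it is computable by Lemma~\ref{types}(c) because $Y$ is regular.

We show that $I$ is an operator. Let $s$ be a relevant run with $y=P(s)\in I$, and let $s$ end in the state $q$ of $H$. Choose $y'\in Y$ of lag at most $j$ with $\theta(y')=\theta(y)$. By Lemma~\ref{types}(a), some relevant run $s'$ with $P(s')=y'$ ends in $q$. If the lag is zero, we choose it with $Z(V(s'))=Z(V(s))$. All prefixes of $y'$ have lag at most $n$, so $s'$ is a string of $H\|E^\star$ that stays in the main part.

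(O1) We may assume that $e$ is observable. By Lemma~\ref{types}(b), $\theta(ye)=\theta(y'e)$, and hence some relevant run has the observation $y'e$. Its lag is at most $j+1\le n$, so it is a string of $H\|E^\star$. By (S1), $y'e\in Y$. Therefore $\theta(ye)\in W_{j+1}=W$.

(O2) We apply (S2) to $s'\alpha$, whose observation is $y'$. The marked extension begins with a string $u$ of local events of $H$, followed by a report $\rep{\rho'}$. The observations from $y'$ up to $y'P(u)\rep{\rho'}$ belong to $Y$ and have lag at most $j$, so their types are in $W$. Since $s$ ends in $q$, the string $su$ is a run. Lemma~\ref{types}(b) gives $\rho$ with $yP(u)\rep\rho\in I$.

(O3) Let $Z=Z(V(s))$ pass $X$, and let $N=N(W,\theta(y),q)$. It suffices to show that $X\cap N\ne\emptyset$. Suppose not. Then $X(Z,N)$ exists, and $s'\alpha_N$ is a string of $H\|E^\star$ with observation $y'$. By (S2), some $u$ leads $H^+$ from $q$ to a marked state with $y'P(u)\in Y$ and $V(u)\in X(Z,N)$. Since $u$ is prompt, all types from $y'$ along $P(u)$ are in $W_1\subseteq W$. Thus $V(u)\in N$, although $X(Z,N)$ is disjoint from $N$.

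(O4) By Lemma~\ref{tests}, the given string $w$ is in $X(Z(\eps),\emptyset)$. By~\eqref{cover} and assumption (2), $\alpha_\emptyset w\in\Out(H,E^\star)$. Erasing $\alpha_\emptyset$ from a witness gives a marked run that projects to $w$ and has its observation in $Y$. This run is prompt, so its observation is in $I$.

Finally, (2) is an inclusion of computable regular languages.
\hfill$\qed$

\medskip
The construction has a fixed number of stages, each costing a fixed number of exponentials. The procedure is therefore elementary.

\begin{cor}\label{smallest}
For plants without mixed cycles, $G\equiv H$ is decidable. For such a plant $G$, we can compute an exact abstraction that has the least number of states plus transitions among the exact abstractions without mixed cycles.
\end{cor}
\begin{pf}
We apply Theorem~\ref{main} in both directions. Up to renaming and unused local events, only finitely many plants are not larger than $G$, and we test them all.
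\hfill$\qed$\end{pf}

The assumption on cycles cannot be dropped.

\begin{thm}\label{undec}
For arbitrary nonblocking plants, both $G\sqsubseteq H$ and $G\equiv H$ are undecidable.
\end{thm}

\section{Natural Projections}
For the model $G_{hi}$, mixed cycles do no harm. Let $R$ be the projection to $A\cup B\cup C$.

\begin{thm}\label{proj}
Let $G$ be a nonblocking plant, and let $L=L(G)$. Then $G\sqsubseteq G_{hi}$ if and only if
\begin{description}
\item[(P1)] $R(L)=P(L)\parallel Q(L)$, and
\item[(P2)] for every $y\in P(L)$ and every uncontrollable $c\in C$ with $Q(y)c\in P(Q(L))$, there is a string $u$ of uncontrollable events of $A$ such that $yuc\in P(L)$.
\end{description}
Deciding $G\sqsubseteq G_{hi}$ for nonblocking plants is \PSpace-complete.
\end{thm}

Condition (P1) is a decomposability property in the sense of \cite{RudieW92}. While MOC asks that \emph{some} interleaving of $P(s)$ and $t$ occur in the plant, (P1) asks that \emph{every} interleaving occur. It thus implies MOC, and the plant of Example~\ref{ex} shows that the converse fails. Condition (P2) is a form of local control consistency for the observed language.

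\begin{pf}
(If) Let $E$ be a context. We first note a lifting property. If $y\in P(L)\|P(L(E))$ and $t\in L(G_{hi}\|E)$ satisfy $Q_E(y)=P(t)$, then some $s\in L(G\|E)$ satisfies $P(s)=y$ and $Q_E(s)=t$. Indeed, take any $v\in\{y\}\|\{t\}$. Its projection to $A\cup B\cup C$ is in $R(L)$ by (P1), and it remains to insert the unobservable local events of $G$.

Let $Y=Y(G\|E)$. We show that $Q_E(Y)$ is a supervisor for $G_{hi}\|E$, which gives $\Out(G,E)\subseteq\Out(G_{hi},E)$. Let $y\in Y$ and $t\in L(G_{hi}\|E)$ with $P(t)=Q_E(y)$. For (S2), we lift $(y,t)$ to $s$, extend $s$ within $Y$ to a marked string, and project. For (S1), let $te\in L(G_{hi}\|E)$ with $e$ uncontrollable and observable. If $e$ is private, put $u=\eps$. If $e\in C$, take $u$ from (P2) applied to the projection of $y$ to $A\cup C$. Lifting $(yue,te)$ shows that $yue\in P(L(G\|E))$. Hence $yue\in Y$ and $Q_E(y)e\in Q_E(Y)$.

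(Only if) Let $y=e_1\cdots e_k\in P(L)$. Let $E_0$ have one marked state with self-loops under $\Sigma_{hi}$ and under two private controllable events $\sharp$ and $\flat$. Put
\[
  \hat y=(\sharp e_1\sharp)\cdots(\sharp e_k\sharp)\,\sharp\,.
\]
Let $Y$ consist of those observations of $G\|E_0$ that are formed by a prefix of $\hat y$, then uncontrollable events, and then optionally $\flat$ followed by anything. Since $G$ is nonblocking, $Y$ is a supervisor. Let $E$ be $E_0$ with the regular specification
\[
  K=Q_E\bigl(L_m(G\|E_0)\cap P^{-1}(Y)\bigr)\,.
\]
Then $K=\Out(G,E)\subseteq\Out(G_{hi},E)\subseteq K$. Thus $K$ is controllable and normal for $G_{hi}\|E$, and $\overline K=Q_E(L(G\|E)\cap P^{-1}(Y))$.

Let $v=t_0e_1t_1\cdots e_kt_k\in P(L)\|Q(L)$, where $t_i\in B^*$, and put
\[
  \hat v=t_0(\sharp e_1\sharp)t_1\cdots(\sharp e_k\sharp)t_k\sharp\,.
\]
Since $\hat y\in Y$, normality gives $Q_E(\hat v)\in\overline K$. Hence $Q_E(\hat v)=Q_E(s)$ for some $s\in L(G\|E)$ with $P(s)\in Y$, and we may assume that $s$ ends with $\sharp$. As $s$ contains $2k+1$ events $\sharp$ and no $\flat$, we have $P(s)=\hat y$. Comparing the segments between the events $\sharp$ gives $R(s)=v$. This proves (P1), the other inclusion being trivial.

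For (P2), choose $tc\in Q(L)$ with $P(t)=Q(y)$, and take $v\in\{y\}\|\{t\}$. Controllability gives $Q_E(\hat v)c\in\overline K$. A witness $s$ ending with $c$ has the observation $\hat yuc\in Y$, where $u$ consists of uncontrollable events of $A$. Hence $yuc\in P(L)$.

(Complexity) Both conditions are inclusions between nondeterministic automata of polynomial size, and hence are in \PSpace. For hardness, we use universality of a nondeterministic automaton, see \cite{MeyerS72}. Let it accept a nonempty language $J\subseteq\Gamma^*$. Let the events of $\Gamma$ be local and controllable, and let $\Sigma_{hi}=\{c\}$ with $c$ uncontrollable and observable. Resolving choices by unobservable local events, we obtain a plant with all states marked and $P(L)=\Gamma^*\cup Jc$. Then (P1) holds, and (P2) holds if and only if $J=\Gamma^*$.
\hfill$\qed$\end{pf}

Recall that $Q$ is an \emph{observer} for a nonblocking plant $G$ if, whenever $s\in L(G)$ and $Q(s)t\in Q(L_m(G))$, there is $u$ with $su\in L_m(G)$ and $Q(u)=t$.

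\begin{cor}\label{projcor}
For every nonblocking plant $G$, it is decidable whether $G\equiv G_{hi}$. If $Q$ is an observer, then $G\equiv G_{hi}$ if and only if (P1) and (P2) hold.
\end{cor}
\begin{pf}
The plant $G_{hi}$ has no local events, so Theorem~\ref{main} decides $G_{hi}\sqsubseteq G$. Theorem~\ref{proj} decides the converse. Now let $Q$ be an observer, and consider the observations $y$ of $G\|E$ with $Q_E(y)\in Y(G_{hi}\|E)$. They satisfy (S1), and they satisfy (S2) because the observer property lifts marked extensions. Every marked string of $G_{hi}\|E$ is the projection of a marked string of $G\|E$, and hence $G_{hi}\sqsubseteq G$.
\hfill$\qed$\end{pf}

\section{Modularity}
Unlike MOC, exactness can be verified for each component separately.

\begin{thm}\label{modular}
For $i=1,\dots,n$, let $G_i\sqsubseteq H_i$ with respect to $\Sigma_{hi,i}$. Assume that no local event of $G_i$ or $H_i$ occurs in $G_j$ or $H_j$ for $j\ne i$. Then $\|_i G_i\sqsubseteq\|_i H_i$ with respect to every subset of $\bigcup_i\Sigma_{hi,i}$. The same holds for $\equiv$.
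\end{thm}
\begin{pf}
Let $E$ be a context. We add to $E$ self-loops under the missing events of $\bigcup_i\Sigma_{hi,i}$, which does not change the compositions. We then replace $G_i$ by $H_i$ one at a time. In each step, $E$ composed with the other components is a context for $G_i$ and $H_i$. Projecting the resulting inclusions to the original alphabet of $E$ gives the claim.
\hfill$\qed$\end{pf}

A projection that keeps all shared events distributes over parallel composition. Therefore, if all shared events are high level and the projection of every component is exact, then so is the projection of the composition.

Conversely, consider an equivalence under which related plants have the same language $Q(\supCN(\cdot))$, and which is preserved by composition with a context whose events become high level. By definition, it is contained in $\equiv$. Exactness is thus the coarsest compositional equivalence that preserves the synthesis.

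\section{Conclusion}
For normal supervisors and plants without mixed cycles, we can decide whether one automaton may replace another in every context. If it may, one operator handles all contexts and specifications. With mixed cycles, the question is undecidable in general, but it remains decidable for natural projections of nonblocking plants. We have not determined the exact complexity of the problem in Theorem~\ref{main}. Supervisors that disable unobservable events are also not covered, since our constructions use closure under union.

\appendix
\section{Proofs}

\subsection{Proof of Proposition~\ref{speconly}}
We use two known results. By \citet[Theorem~1]{Miao26}, it is undecidable whether the language $L$ generated by a DFA is MOC. By \citet[Lemma~12]{KM23}, if the generated language is MOC, then $Q$ maps normal sublanguages to normal sublanguages of the abstraction.

Let $\#$ be a fresh observable high-level event, let all observable events be controllable, and let $G$ generate and mark $L'=L\cup L\#$. If $L$ is MOC, then so is $L'$, because two strings with the same high-level observation either both end with $\#$ or both do not contain it. The inclusion then holds for every specification by the second result.

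Suppose that $s\in L$ and $t\in Q(L)$ violate MOC. The language $S=L'\cap P^{-1}(\overline{\{P(s)\#\}})$ is prefix-closed, regular, and normal. For the specification $K=Q(S)$, we therefore have $\Out(G,E)=K$. The strings $Q(s)\#\in K$ and $t\#\in Q(L')\setminus K$ have the same observation. Thus $K$ is not normal for $G_{hi}$, and $\Out(G_{hi},E)$ is a proper subset of $K$.

\subsection{Proof of Lemma~\ref{finiteM}}
Delete from $G$ the transitions under controllable events and under $C$. Since $G$ has no mixed cycle, no strongly connected component of the remaining graph contains both an $A$-transition and a $B$-transition. Let $\ell$ be twice the number of states. Every path splits into at most $\ell$ pieces, each of which lies in one component or is a single transition. For a string $g$ of uncontrollable events of $A$, this gives
\[
  \Delta(g,t)=\bigcup\Delta(g_1,\eps)\Delta(\eps,t_1)\cdots\Delta(g_\ell,\eps)\Delta(\eps,t_\ell)\,,
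\]
where the union is over all factorizations $g=g_1\cdots g_\ell$ and $t=t_1\cdots t_\ell$. Hence $[g]$ is determined by the set of tuples $(\Delta(g_1,\eps),\dots,\Delta(g_\ell,\eps))$ arising from the factorizations of $g$. There are at most doubly exponentially many such sets. The other elements of $M$ have the form $[a][g]$ with $a$ controllable, so $M$ is finite.

For fixed $g$, $x$, and $x'$, the language $\{t\mid(x,x')\in\Delta(g,t)\}$ is effectively regular. Therefore $\approx$ is decidable, and a breadth-first search finds representatives of all classes.

\subsection{Proof of Lemma~\ref{types}}
Let $\lambda$ denote the empty list. Between two reports, $\hat G$ modifies only the last entry of its list or appends a new one. Therefore, from the set $Z(w,\rho)$ and the displayed $b$, $e$, $m$, and $r$, we can compute
\[
  Z(wb,\rho),\qquad Z(we,\rho m),\qquad Z(w\rep{\rho m,r},\lambda)
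\]
for $b\in B$ and $e\in C\cup\{\tau\}$, without knowing $w$ or $\rho$. It follows that $\mathcal Z(wd)$ is computable from $\mathcal Z(w)$ and $d$ if $d$ is not a report. After a report, $\mathcal Z$ has the third set above as its only member. Moreover, $\mathcal Z(w)$ determines the family of all sets $Z(w\rep{\rho'})$. By Lemma~\ref{tests}, for $w\in U$ and $d\in V$, we can thus decide from $\mathcal Z(wd)$ whether $wd\in U$.

Consequently, from $k(y,\rho)$ and the displayed $a$, $e$, $m$, and $r$, we can compute
\[
  k(ya,\rho),\qquad k(ye,\rho m),\qquad k(y\rep{\rho m,r},\lambda)\,,
\]
where $a$ is an observable local event of $H$ and $e\in C\cup\{\tau\}$. We apply the event to every triple and close the result under the unobservable events of $H$, discarding steps that leave $U$. These rules can be applied to any set of triples.

Part (a) is immediate from the definition of types. The first two rules show that $\theta(y)$ determines $\theta(yv)$ if $v$ contains no report. For a report $\rep{\rho m}$, choose $\rho'$ with $k(y',\rho')=k(y,\rho)$. The third rule gives $\theta(y\rep{\rho m})=\theta(y'\rep{\rho' m})$, which proves (b). For (c), a type of lag zero determines $k(y,\lambda)$, and the automaton stores the finite map $\rho\mapsto k(yv,\rho)$.

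\subsection{Proof of Theorem~\ref{undec}}
Let $B=\{0,1\}$. Given nonerasing morphisms $\varphi,\psi\colon\Gamma^*\to B^*$, it is undecidable whether they agree on some infinite word, see \cite{Ruohonen85}. We call such a word a solution. By compactness, a solution exists if and only if, for every $n$, there is $y\in\Gamma^*$ such that $\varphi(y)$ and $\psi(y)$ have a common prefix of length $n$.

Let $\Phi(y)$ consist of the prefixes of $\psi(y)$ and of the strings of $B^*$ that are incomparable with $\varphi(y)$ in the prefix order. Then $B^{\le n}\subseteq\Phi(y)$ if and only if $\varphi(y)$ and $\psi(y)$ have a common prefix of length $n$. The ``if'' part is clear. Conversely, $|\varphi(y)|<n$ would make both $\varphi(y)0$ and $\varphi(y)1$ prefixes of $\psi(y)$. Hence $\varphi(y)$ has a prefix of length $n$, and this prefix must be a prefix of $\psi(y)$.

The relation $\{(y,t)\mid t\in\Phi(y)\}$ is effectively rational. It is thus the set of pairs of projections to $\Gamma$ and $B$ of a computable regular language $J\subseteq(\Gamma\cup B)^*$, see \cite{Berstel79}.

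\emph{The plants.}
We take a trim DFA for $J$ and add new states with the following transitions.
\begin{itemize}
\item The event $\lhd$ leads from $x$ to the initial state of the DFA, $\rhd$ leads from its accepting states to $x_1$, and $x_1\xrightarrow{d}x_2$.
\item $x\xrightarrow{\ell}z\xrightarrow{c}x$, with self-loops under $B$ at $z$.
\item $x'\xrightarrow{\ell}z'\xrightarrow{c}x'$ and $z'\xrightarrow{a}x_1$, with self-loops under $B$ at $z'$.
\item $h\xrightarrow{o}x$, $h'\xrightarrow{o}x$, and $h'\xrightarrow{o'}x'$.
\item $i\xrightarrow{b}h$, $i\xrightarrow{b'}h'$, and $i'\xrightarrow{b'}h'$.
\end{itemize}
Only $x_2$ is marked, and $\Sigma_{hi}=B\cup\{c,d\}$. The events of $B$ are unobservable, the events $a,b,b'$ are controllable, and all other events are uncontrollable and observable. The plant $G$ starts in $i$, and $H$ starts in $i'$. Both are nonblocking, and $H\sqsubseteq G$ because $b$ can be disabled. We show that $G\sqsubseteq H$ if and only if there is a solution.

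\emph{There is a solution.}
Let $E$ be a context with $n$ states, and choose $y$ with $B^{\le n}\subseteq\Phi(y)$. We consider estimates in the composition of the whole automaton with $E$. For every winning set $\{q\}\times D$ with $q\in\{x,z,h,i\}$, we add $\{q'\}\times D$ to the family of winning sets. We claim that the enlarged family satisfies (W1) and (W2), so that the added sets were already winning.

The uncontrollable transitions from primed states copy those from unprimed states, except for $o'$. This event leads from $\{h'\}\times D$ to $\{x'\}\times D$. The latter set was added, since $o$ leads from $\{h\}\times D$ to $\{x\}\times D$. This proves (W1).

For (W2) at $i'$ and $h'$, we copy the path from $i$ and $h$, respectively, replacing $b$ by $b'$. At $x'$ and $z'$, we copy the path from the unprimed state until it is about to take $\lhd$ from a winning estimate $\{x\}\times D$, and we take $\ell a$ instead. Let $D^B$ be the closure of $D$ under all unobservable events of $E$. The next two estimates are $\{z'\}\times D^B$ and $\{x_1\}\times D^B$. The first is in the family because $\ell$ is uncontrollable. Every state of $D^B$ is reached from $D$ by an unobservable string of length at most $n$, and hence
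\[
  (\{x\}\times D)\cdot{\lhd}\,y\,{\rhd}=\{x_1\}\times D^B\,.
\]
The events of ${\lhd}\,y\,{\rhd}$ are uncontrollable, so this set is winning, and the path can be completed from it. This proves the claim.

By the claim, replacing $b$ by $b'$ maps $\supCN(G\|E)$ into $\supCN(H\|E)$. Thus $G\sqsubseteq H$.

\emph{There is no solution.}
Then there is $n$ such that every $\Phi(y)$ misses a string of $B^{\le n}$. Let $E$ allow the events of $B\cup\{c,d\}$ until $d$ occurs. It stores the string over $B$ read since the last $c$, or since the start, and it records an overflow if the length exceeds $n$. After $d$, it offers a private controllable event $e_t$ for every $t\in B^{\le n}$. This event leads to an unmarked deadlock if $t$ is the stored string, and to a marked state otherwise. No other state is marked.

For $G$, we disable $b'$. After an observation ending with ${\lhd}\,y\,{\rhd}\,d$, we enable only the events $e_t$ with $t\notin\Phi(y)$. This is a nonempty supervisor, since the DFA for $J$ is trim. Hence $\Out(G,E)\ne\emptyset$.

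A nonempty supervisor for $H\|E$ allows $b'$, and hence $b'o'$. It thus allows a marked extension of $b'o'$, which ends with $\ell\,t'a\,d\,e_t$ for some $t'\in B^*$ and $t\in B^{\le n}$. Replacing $t'$ by $t$ preserves the observation and leads to the deadlock, contrary to (S2). Hence $\Out(H,E)=\emptyset$, and $G\not\sqsubseteq H$.

\end{document}
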